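\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\gobs}{g^{\mathrm{obs}}}
\newcommand{\udag}{u^\dagger}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathbb M}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\renewcommand{\L}{\mathbf L}
\renewcommand{\H}{\mathbf H}
\newcommand{\W}{\mathbf W}
\newcommand{\B}{\mathbf B}
\newcommand{\err}{\mathrm{err}}
\newcommand{\app}{\mathrm{app}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title[$\mathbf L^1$ data fitting needs no noise level]{$\mathbf L^1$ data fitting for Inverse Problems needs no noise level: an optimal a posteriori parameter choice under independent noise with median zero}
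\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
$\L^1$ data fitting is used when the type of noise is unknown, yet the known convergence rates require a regularization parameter computed from the noise and from the smoothness of the solution. We construct an a posteriori rule that uses neither. It satisfies an oracle inequality for nonlinear operators and general penalties, assuming only that the errors are independent with median zero. For finitely smoothing operators and a Besov penalty, one and the same method attains the minimax rate over each class in a scale that contains every such noise. This includes Gaussian noise, with a logarithmic loss only at the resolution limit of the grid. For linear operators and symmetric noise, we also give a stopping rule for iterated $\L^1$ data fitting that needs no source condition or smoothing assumption.
\end{abstract}

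\maketitle

\section{Introduction}

We consider Inverse Problems $F(u)=g$ in which an element $\udag$ of a Banach space $\X$ has to be recovered from the observations
\begin{equation}\label{eq:model}
\gobs_i=F_n(\udag)_i+\xi_i,\qquad i=1,\ldots,n.
\end{equation}
Here $F_n:D(F)\subset\X\to\R^n$ is a discretization of the possibly nonlinear operator $F$, for instance by point evaluation. If some errors $\xi_i$ can be very large, one uses generalized Tikhonov regularization with $\L^1$ data fidelity and a penalty $\mathcal R:\X\to(-\infty,\infty]$:
\begin{equation}\label{eq:tik}
\hat u_\alpha\in\argmin_{u\in D(F)}\left[\frac1n\sum_{i=1}^n\left|F_n(u)_i-\gobs_i\right|+\alpha\mathcal R(u)\right].
\end{equation}

Error bounds for \eqref{eq:tik} under impulsive noise were developed in \cite{HW14,KWH16,HW22}; see \cite{Chi19} for related bounds in regression. B\"atz and Werner \cite{BW25} applied this theory to Gaussian errors with variance $\sigma^2$. For $a$-times smoothing operators in dimension $d$ and solutions of smoothness $s$, they obtained the rate $\sigma^{2s/(2s+2a+d)}$, and they proposed \eqref{eq:tik} as a default method. These results need an $\alpha$ computed from the smoothness of $\udag$ and from the size and type of the noise. An a posteriori choice is posed as an open problem in \cite[Sec.~6]{BW25}.

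The standard rules do not solve it. The residual is dominated by the outliers, so its size says little about the reconstruction error. Lepski\u{\i}'s principle \cite{Lep90,WH12} needs a bound for the propagated noise, and here even the order of this quantity depends on the unknown behavior of the noise distribution near its median. For worst-case noise, convergent rules without a noise level are excluded by Bakushinski\u{\i}'s veto \cite{Bak84}. Heuristic rules applicable to \eqref{eq:tik} were studied in \cite{CJ12,Jin16}, without a guarantee of statistically optimal rates. For random noise the veto can be circumvented \cite{BR08,HJP20,Jah22}, but these results concern linear methods for linear problems and errors with finite variance. In direct regression, adaptive rates without moment conditions are known for identically distributed errors with a regular density \cite{BCZ08}.

In this paper we assume only the following.
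\begin{enumerate}
\item[(N)] The $\xi_i$ are independent, and $\Prob[\xi_i>0]\le\frac12$, $\Prob[\xi_i<0]\le\frac12$ for all $i$.
\end{enumerate}
The errors may be skewed, have atoms, have no moments and differ in distribution from point to point. We minimize the Tikhonov functional on a random half of the data and record by how much the result fails to minimize the functional on the other half. Over several splits, this observable gap provably replaces the effective noise level. The resulting rule satisfies an oracle inequality (Theorem~\ref{thm:oracle}).

To see what this yields, suppose that the $(\frac12\pm w)$-quantiles of the errors are at most $\sigma w^\gamma$ in modulus. With a Besov penalty, the rule attains the rate
\begin{equation}\label{eq:rate}
\left(\frac{\sigma}{n^{\gamma/2}}\right)^{\frac{2s}{2s+2a+\gamma d}}+\left(\frac{\log^4n}{n}\right)^{\frac sd}
\end{equation}
without knowing $s$, $\sigma$ or $\gamma$ (Theorem~\ref{thm:besov}). Apart from the logarithm in the second term, no estimator does better, even if it knows these parameters (Theorem~\ref{thm:lower}). Gaussian and Cauchy noise have $\gamma=1$, which gives the exponent of \cite{BW25} with $\sigma/\sqrt n$ in place of $\sigma$. Salt-and-pepper noise has $\sigma=0$, so a fixed fraction of outliers costs at most a logarithm compared to exact data.

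The paper is structured as follows. Section~2 introduces the rule and proves the oracle inequality. In Section~3 we bound the effective noise level under (N). Section~4 derives \eqref{eq:rate}, proves its optimality and treats the quadratic penalty used in \cite{BW25}. Section~5 concerns iterated $\L^1$ data fitting, and Section~6 concludes.

\section{A parameter choice rule for generalized Tikhonov regularization}

In this section $F_n$ and $\mathcal R$ are arbitrary, $\mathcal R(\udag)<\infty$, and (N) holds. We fix $r\ge1$ and a norm $\|\cdot\|$ on $\X$, and write
\[
\ell(u):=\|u-\udag\|^r,\qquad \mathcal R^\dagger(u):=\mathcal R(u)-\mathcal R(\udag).
\]
All minimizers are assumed to exist. They are selected measurably as functions of the data that enter the respective functional.

\subsection{The rule}

For $A\subset\{1,\ldots,n\}$ let $u_\alpha^A$ minimize
\[
\mathcal T_\alpha^A(u):=\frac{2}{\alpha n}\sum_{i\in A}\left|F_n(u)_i-\gobs_i\right|+\mathcal R(u)
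\]
over $D(F)$. The \textbf{cross gap} of $A$ is
\[
\Gamma_\alpha^A:=\mathcal T_\alpha^{A^c}\big(u_\alpha^A\big)-\mathcal T_\alpha^{A^c}\big(u_\alpha^{A^c}\big)\ge0 .
\]
Fix candidates $\alpha_1>\ldots>\alpha_K>0$ and put $\hat u_k:=\hat u_{\alpha_k}$. Draw $A_1,\ldots,A_N$ uniformly from all subsets of $\{1,\ldots,n\}$, independently of each other and of $\xi$. Compute
\begin{equation}\label{eq:D}
D_k:=\max_{1\le\nu\le N}\left[\big\|\hat u_k-u_{\alpha_k}^{A_\nu}\big\|+\big(\Gamma_{\alpha_k}^{A_\nu}\big)^{1/r}\right],
\end{equation}
and return $\hat u:=\hat u_{\hat k}$, where
\begin{equation}\label{eq:rule}
\hat k\in\argmin_{1\le k\le K}\Theta_k,\qquad
\Theta_k:=2D_k+\max_{k\le l\le K}\big(\|\hat u_k-\hat u_l\|-D_l\big).
\end{equation}

The selection step is a version of the method of Goldenshluger and Lepski \cite{GL11}. We include the short argument.

\begin{lemma}\label{lem:balance}
Let $\hat u_k\in\X$ and $D_k\ge0$ be arbitrary. If $\|\hat u_k-\udag\|\le D_k+b_k$ for all $k$ with $\infty\ge b_1\ge\ldots\ge b_K\ge0$, then \eqref{eq:rule} gives
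\[
\|\hat u_{\hat k}-\udag\|\le\min_k\,(5D_k+3b_k).
\]
\end{lemma}
\begin{proof}
For $l\ge k$ we have $\|\hat u_k-\hat u_l\|\le D_k+D_l+2b_k$. Hence $D_k\le\Theta_k\le3D_k+2b_k$. If $\hat k\le k$, then $\|\hat u_{\hat k}-\hat u_k\|\le\Theta_{\hat k}+D_k\le4D_k+2b_k$, and the triangle inequality applies. If $\hat k>k$, then $\|\hat u_{\hat k}-\udag\|\le\Theta_{\hat k}+b_k\le3D_k+3b_k$.
\end{proof}

\subsection{Random splits and reflected noise}

We must show that the observable numbers \eqref{eq:D} fit into Lemma~\ref{lem:balance}. We may write $\xi_i=q_i(U_i)$, where $q_i$ is the quantile function of $\xi_i$ and the $U_i$ are independent and uniform on $(0,1)$. The \textbf{reflected noise} is $\xi_i':=q_i(1-U_i)$. It is distributed like $\xi$, and (N) implies $\xi_i\xi_i'\le0$ almost surely. For symmetric errors, $\xi'=-\xi$. The vector $\xi'$ is used only in the analysis.

\begin{lemma}\label{lem:split}
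Let $X(A;\xi,\xi')$ be a real function that is multiplied by $-1$ when $\xi_i$ and $\xi_i'$ are interchanged for all $i\notin A$. Then
\[
\Prob\big[X(A_\nu;\xi,\xi')<0\text{ for all }\nu\le N\big]\le\frac{2}{N+1}.
\]
\end{lemma}
\begin{proof}
Condition on all $\min\{U_i,1-U_i\}$. Then $(\xi,\xi')$ is a function of the signs $\epsilon_i$ of $U_i-\frac12$, and $\epsilon$ is uniform on $\{\pm1\}^n$. Define
\[
Y(\epsilon,\tilde\epsilon):=X\big(\{i:\epsilon_i=\tilde\epsilon_i\};\xi(\epsilon),\xi'(\epsilon)\big).
\]
By assumption, $Y(\tilde\epsilon,\epsilon)=-Y(\epsilon,\tilde\epsilon)$. Let $p(\epsilon)$ be the fraction of all $\tilde\epsilon$ with $Y(\epsilon,\tilde\epsilon)\ge0$. For uniform $\tilde\epsilon$ the set $\{i:\epsilon_i=\tilde\epsilon_i\}$ is uniform, so the probability in question is $\E(1-p)^N$.

Let $G=\{p\le t\}$. By antisymmetry, $Y\ge0$ on at least half of $G\times G$. Hence $\frac12\Prob[G]^2\le t\,\Prob[G]$, that is, $\Prob[p\le t]\le2t$. Consequently
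\[
\E(1-p)^N=\int_0^1N(1-t)^{N-1}\,\Prob[p\le t]\,\mathrm dt\le\frac2{N+1}.\qedhere
\]
\end{proof}

\begin{remark}
The link between subsamples and sign changes goes back to Hartigan \cite{Har69}. The same counting argument for tournaments is used in the analysis of the jackknife+ \cite{BCRT21}. For linear methods, the propagated noise is estimated in practice from two independent data sets, see \cite{BL11}.
\end{remark}

The \textbf{excess fidelity} on $A$ is
\begin{equation}\label{eq:Psi}
\Psi_A(u):=\frac2n\sum_{i\in A}\Big(\big|F_n(u)_i-F_n(\udag)_i-\xi_i\big|-|\xi_i|\Big),
\end{equation}
so that $\mathcal T_\alpha^A(u)-\mathcal T_\alpha^A(\udag)=\Psi_A(u)/\alpha+\mathcal R^\dagger(u)$. Let $\Psi_A'$ be defined with $\xi'$ in place of $\xi$. Since $|t-\xi_i|+|t-\xi_i'|\ge|\xi_i-\xi_i'|=|\xi_i|+|\xi_i'|$ for all $t$, we have
\[
\bar\Psi_A:=\tfrac12(\Psi_A+\Psi_A')\ge0 .
\]
Therefore the numbers $b_k\in[0,\infty]$ given by
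\begin{equation}\label{eq:b}
b_k^r:=\max_{\nu\le N}\sup_{u\in D(F)}\left[\ell(u)-\mathcal R^\dagger(u)-\frac1{\alpha_k}\bar\Psi_{A_\nu^c}(u)\right]
\end{equation}
are nonincreasing in $k$.

\begin{lemma}\label{lem:cert}
With probability at least $1-\frac{2K}{N+1}$ we have $\|\hat u_k-\udag\|\le D_k+b_k$ for all $k$.
\end{lemma}
\begin{proof}
Fix $\alpha=\alpha_k$. As $u_\alpha^A$ depends only on $(\xi_i)_{i\in A}$, Lemma~\ref{lem:split} applies to $X=\Psi_{A^c}(u_\alpha^A)-\Psi'_{A^c}(u_\alpha^A)$. Outside an event of probability at most $\frac2{N+1}$, some $A=A_\nu$ thus satisfies $\Psi_{A^c}(u_\alpha^A)\ge\bar\Psi_{A^c}(u_\alpha^A)$. For this set,
\[
\Gamma_\alpha^A\ge\mathcal T_\alpha^{A^c}(u_\alpha^A)-\mathcal T_\alpha^{A^c}(\udag)
\ge\frac1\alpha\bar\Psi_{A^c}(u_\alpha^A)+\mathcal R^\dagger(u_\alpha^A)\ge\ell(u_\alpha^A)-b_k^r .
\]
Hence $\|u_\alpha^A-\udag\|\le(\Gamma_\alpha^A)^{1/r}+b_k$. The triangle inequality and a union bound over $k$ finish the proof.
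\end{proof}

\subsection{The oracle inequality}

A priori error bounds as in \cite{HW14,HW22,BW25} compare the excess fidelity with an ideal fidelity $S$, up to an effective noise level. We use a two-sided version of this comparison.

\begin{definition}
Let $S:D(F)\to[0,\infty)$ with $S(\udag)=0$, and let $\err\ge0$, $\kappa\ge1$. The triple $(S,\err,\kappa)$ is \textbf{admissible} for $\alpha$ if
\begin{equation}\label{eq:adm}
S-\alpha\ell-\err\le\Psi\le\kappa\,(S+\alpha\ell+\err)\qquad\text{on }D(F)
\end{equation}
for each of the $4N$ functionals $\Psi\in\{\Psi_{A_\nu},\Psi_{A_\nu^c},\Psi'_{A_\nu},\Psi'_{A_\nu^c}\}$. The \textbf{approximation error} of $S$ is
\[
\app_S(\alpha):=\sup_{u\in D(F)}\left[2\ell(u)-\mathcal R^\dagger(u)-\frac{S(u)}{2\alpha}\right]\ge0 .
\]
\end{definition}

The rule does not know $S$, but it performs as well as the best choice of $S$ and $\alpha_k$ would guarantee.

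\begin{theorem}\label{thm:oracle}
Assume (N). With probability at least $1-\frac{2K}{N+1}$, the bound
\[
\ell(\hat u)\le6\cdot18^r\,\kappa\left[\frac{\err}{\alpha_k}+\app_S(\alpha_k)\right]
\]
holds simultaneously for all $k$ and all triples $(S,\err,\kappa)$ admissible for $\alpha_k$.
\end{theorem}
\begin{proof}
We work on the event of Lemma~\ref{lem:cert}. Put $\alpha=\alpha_k$ and $z=\err/\alpha+\app_S(\alpha)$. The lower bound in \eqref{eq:adm} and the definition of $\app_S$ give
\begin{equation}\label{eq:coercive}
\frac{\Psi}{\alpha}+\mathcal R^\dagger\ge\ell+\frac S{2\alpha}-z .
\end{equation}
This extends to averages of the functionals $\Psi$. It therefore holds for $\bar\Psi_{A_\nu^c}$, which shows $b_k^r\le z$. It also holds for $\frac12(\Psi_{A_\nu}+\Psi_{A_\nu^c})$, the excess fidelity of \eqref{eq:tik}.

Let $A=A_\nu$. At a minimizer, the left-hand side of \eqref{eq:coercive} is nonpositive. Hence $\ell+S/(2\alpha)\le z$ at both $\hat u_k$ and $u_\alpha^A$, and $\|\hat u_k-u_\alpha^A\|\le2z^{1/r}$. Moreover, \eqref{eq:coercive} gives $\min\mathcal T_\alpha^{A^c}\ge\mathcal T_\alpha^{A^c}(\udag)-z$, and minimality gives $\mathcal R^\dagger(u_\alpha^A)\le-\Psi_A(u_\alpha^A)/\alpha$. Using both sides of \eqref{eq:adm}, we get
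\[
\Gamma_\alpha^A\le\frac{\Psi_{A^c}(u_\alpha^A)}\alpha-\frac{\Psi_A(u_\alpha^A)}\alpha+z\le3\kappa z+2z+z\le6\kappa z .
\]
Thus $5D_k+3b_k\le18(6\kappa z)^{1/r}$, and Lemma~\ref{lem:balance} proves the claim.
\end{proof}

\section{Noise with median zero and resulting error bounds}

In this section and the next, $\M=[0,1]^d$ and $n=2^{Jd}$. The points $x_1,\ldots,x_n$ are the midpoints of the dyadic cubes of side length $2^{-J}$, and $F_n(u)_i=F(u)(x_i)$. We write $\|g\|_{p,n}^p=\frac1n\sum_i|g(x_i)|^p$.

\subsection{Noise classes}

We fix $w_0\in(0,\frac14]$ and measure the noise by its quantiles near the median.

\begin{definition}
For $\sigma,\gamma\ge0$, the \textbf{noise class} $\mathcal P(\sigma,\gamma)$ consists of all $\xi$ that satisfy (N) and
\[
\max\big\{\Prob[\xi_i>\sigma w^\gamma],\,\Prob[\xi_i<-\sigma w^\gamma]\big\}\le\tfrac12-w
\qquad\text{for all }i\text{ and }0<w\le w_0 .
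\]
\end{definition}

\begin{example}
\begin{enumerate}
\item[(a)] Gaussian errors with variance $\sigma^2$ belong to $\mathcal P(3\sigma,1)$, and Cauchy errors with scale $\sigma$ to $\mathcal P(4\sigma,1)$.
\item[(b)] Replace each Gaussian error with probability $\eta<1$ by an outlier of arbitrary size whose sign is a fair coin. The result lies in $\mathcal P(\frac{3\sigma}{1-\eta},1)$ if $w_0\le\frac{1-\eta}4$.
\item[(c)] Impulsive noise with $\Prob[\xi_i>0],\Prob[\xi_i<0]\le\frac12-w_0$ lies in $\mathcal P(0,\gamma)$.
\item[(d)] Every noise satisfying (N) lies in $\mathcal P(\sigma,0)$, where $\sigma$ is the largest modulus of a quartile of the $\xi_i$.
\end{enumerate}
\end{example}

The function $\mu_i(t):=\E\big[|t-\xi_i|-|\xi_i|\big]$ is finite without any moment condition, and $\mu_i(0)=0$. Its right derivative $1-2\Prob[\xi_i>t]$ is nonnegative for $t\ge0$ and at least $2w$ for $t\ge\sigma w^\gamma$. Arguing in the same way for negative $t$, we find $\mu_i\ge0$ and
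\begin{equation}\label{eq:young}
w|t|\le\tfrac12\mu_i(t)+\sigma w^{1+\gamma},\qquad t\in\R,\quad 0<w\le w_0 .
\end{equation}

\subsection{Estimating the excess fidelity}

Let $A$ be a uniformly random subset, independent of $\xi$. The random functions
\[
Z_i(t):=2\cdot\mathbf 1_{\{i\in A\}}\big(|t-\xi_i|-|\xi_i|\big)-\mu_i(t)
\]
are independent and centered. Put
\[
\mathcal M(g):=\frac1n\sum_{i=1}^n\mu_i(g(x_i)),\qquad\mathcal Z(g):=\frac1n\sum_{i=1}^nZ_i(g(x_i)).
\]
Then $\Psi_A(u)=\mathcal M(g)+\mathcal Z(g)$ for $g=F(u)-F(\udag)$.

We fix $a\in\mathbb N$ and let $\Pi$ be the space of polynomials of degree less than $a$. Let $\mathcal Q_j$ be the set of dyadic cubes of side length $2^{-j}$. By $\avg_Q$ and $\max_Q$ we denote the average and the maximum over the grid points in $Q$. We use two standard facts. First,
\begin{equation}\label{eq:poly}
\max\nolimits_Q|\pi|\le C\avg_Q|\pi|,\qquad\pi\in\Pi,
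\end{equation}
with $C=C(a,d)$. For cubes with many grid points this holds even with $\|\pi\|_{\L^\infty(Q)}$ on the left, by scaling and the uniform convergence of Riemann sums on the unit sphere of $\Pi$. For the other cubes it is trivial. Second, if $p=1$ and $a\ge d$, or if $p=2$ and $a>d/2$, then
\begin{equation}\label{eq:BH}
\inf_{\pi\in\Pi}\|g-\pi\|_{\L^\infty(Q)}\le C2^{-j(a-d/p)}|g|_{\W^{a,p}(Q)},\qquad Q\in\mathcal Q_j,
\end{equation}
where $|\cdot|_{\W^{a,p}}$ is the Sobolev seminorm, see \cite[Sec.~4.3]{BS08}. Applying both facts on the dyadic cubes of side length $h$, with $nh^d$ large, gives
\begin{equation}\label{eq:sampling}
\|g\|_{\L^p(\M)}\le C\big(\|g\|_{p,n}+h^a|g|_{\W^{a,p}(\M)}\big).
\end{equation}

\begin{lemma}\label{lem:dev}
There are $C$ and $n_0$, depending only on $a,d,\gamma,w_0$, with the following property. Let $\xi\in\mathcal P(\sigma,\gamma)$, $n\ge n_0$, $h=2^{-j_0}\le1$ and $m:=nh^d\ge\log^4n$. Then, with probability at least $1-Ch^d$:
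\begin{enumerate}
\item[(a)] If $a\ge d$, all $g\in\W^{a,1}(\M)$ satisfy
\[
|\mathcal Z(g)|\le\tfrac12\mathcal M(g)+Cm^{-1/2}\big(\sigma m^{-\gamma/2}+h^a|g|_{\W^{a,1}}\big).
\]
\item[(b)] If $a>d/2$, all $g\in\W^{a,2}(\M)$ satisfy
\[
|\mathcal Z(g)|\le Cm^{-1/2}\big(\|g\|_{2,n}+h^a|g|_{\W^{a,2}}\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: one cube.} Let $Q$ contain $m_Q$ grid points. Let $W_Q$ be the smallest number such that
\[
\big|\avg_Q\big[Z_i(\pi(x_i))-Z_i(\tilde\pi(x_i))\big]\big|\le W_Q\max\nolimits_Q|\pi-\tilde\pi|
\qquad\text{for all }\pi,\tilde\pi\in\Pi .
\]
The right derivative of $Z_i$ is $Y_i-\E Y_i$ with $Y_i(t)=2\cdot\mathbf 1_{\{i\in A\}}(2\cdot\mathbf 1_{\{\xi_i\le t\}}-1)$. Choose an Auerbach basis $(e_b)$ for the restrictions of $\Pi$ to the grid points of $Q$, equipped with the maximum norm. Thus the $e_b$ and their coordinate functionals have norm one. Integrating along the segment from $\tilde\pi$ to $\pi$ gives
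\[
W_Q\le\sum_b\,\sup_{\pi\in\Pi}\Big|\avg_Q\big[e_b(x_i)\,(Y_i-\E Y_i)(\pi(x_i))\big]\Big| .
\]
The terms in each average are independent, centered and bounded. The sets $\{(x,y):y\le\pi(x)\}$ form a VC class whose dimension depends only on $a$ and $d$. Symmetrization and Dudley's entropy bound \cite[Lem.~2.3.6, Cor.~2.2.8, Thm.~2.6.4]{VW96} show that each supremum has expectation at most $Cm_Q^{-1/2}$; this does not require identical distributions. The bounded differences inequality then yields $\Prob[\sqrt{m_Q}\,W_Q>t]\le Ce^{-ct^2}$.

For $Q\in\mathcal Q_j$ with $j_0\le j<J$, let $V_Q$ be the maximum of $W_Q$ and of $W_{Q'}$ over the $2^d$ children $Q'$ of $Q$. With $l=j-j_0$ we can write
\begin{equation}\label{eq:G}
V_Q=m^{-1/2}2^{dl/2}G_Q,\qquad\text{where}\quad\Prob[G_Q>t]\le Ce^{-ct^2}.
\end{equation}
The variable $G_Q$ depends only on the indices in $Q$.

\emph{Step 2: telescoping.} Let $\pi_Q\in\Pi$ minimize $\avg_Q|g-\pi|$, and call the minimum $o_Q$. Then $o_Q\le\avg_Q|g|$. By \eqref{eq:poly},
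\[
\max\nolimits_Q|\pi_Q|\le C\avg_Q|g|,\qquad
\max\nolimits_{Q'}|\pi_{Q'}-\pi_Q|\le Co_Q
\]
for each child $Q'$ of $Q$. On level $J$, the polynomial $\pi_Q$ agrees with $g$ at the only grid point of $Q$. Since $Z_i(0)=0$, telescoping over the levels gives
\begin{equation}\label{eq:tele}
|\mathcal Z(g)|\le C\sum_{Q\in\mathcal Q_{j_0}}|Q|V_Q\avg_Q|g|+C\sum_{j=j_0}^{J-1}\sum_{Q\in\mathcal Q_j}|Q|V_Qo_Q .
\end{equation}
Moreover, \eqref{eq:BH} implies
\begin{equation}\label{eq:osc}
\Big(\sum_{Q\in\mathcal Q_j}|Q|o_Q^p\Big)^{1/p}\le Ch^a2^{-la}|g|_{\W^{a,p}} .
\end{equation}

\emph{Step 3: proof of (b).} By independence and Chebyshev's inequality, we have $\sum_{Q\in\mathcal Q_j}|Q|G_Q^2\le C$ for all $j\ge j_0$, except with probability at most $C\sum_{j\ge j_0}2^{-jd}\le Ch^d$. Apply Cauchy--Schwarz on each level of \eqref{eq:tele} and use \eqref{eq:G} and \eqref{eq:osc}. The claim follows since $\sum_l2^{-l(a-d/2)}<\infty$.

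\emph{Step 4: proof of (a).} Call $Q\in\mathcal Q_{j_0+l}$ exceptional if $G_Q>2^{dl/4}$. By \eqref{eq:osc}, the other cubes contribute at most
\[
Cm^{-1/2}h^a|g|_{\W^{a,1}}\sum_{l\ge0}2^{l(3d/4-a)}\le Cm^{-1/2}h^a|g|_{\W^{a,1}}
\]
to the double sum in \eqref{eq:tele}. On exceptional cubes we use $o_Q\le\avg_Q|g|$. Together with the first sum in \eqref{eq:tele}, they contribute at most $\frac1n\sum_iw_i|g(x_i)|$, where
\[
w_i:=Cm^{-1/2}(1+H_i),\qquad H_i:=\sum_{Q\ni x_i\text{ exceptional}}2^{dl/2}G_Q .
\]

Let $G_*$ be the largest of all $G_Q$. There are at most $2n$ cubes, so $G_*\le C\sqrt{\log n}$ with probability at least $1-\frac1n\ge1-h^d$. Only levels with $2^{dl/2}<G_*^2$ occur in $H_i$, so $H_i\le CG_*^3$. Since $m\ge\log^4n$, this gives $w_i\le w_0$ for $n\ge n_0$. Now \eqref{eq:young} yields
\[
\frac1n\sum_iw_i|g(x_i)|\le\frac12\mathcal M(g)+C\sigma m^{-(1+\gamma)/2}\cdot\frac1n\sum_i(1+H_i)^{1+\gamma}.
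\]
Each summand of $H_i$ is at most $2^{-dl/2}G_Q^5$, so every moment of $H_i$ is bounded uniformly in $i$, $n$ and $h$. The last average is therefore the mean of $h^{-d}$ independent variables with bounded second moments, one for each cube in $\mathcal Q_{j_0}$. By Chebyshev's inequality it is at most $C$, except with probability at most $Ch^d$.
\end{proof}

\subsection{Resulting error bounds}

We now assume a \textbf{variational source condition}
\begin{equation}\label{eq:vsc}
2\ell(u)\le\mathcal R^\dagger(u)+\varphi\big(\|F(u)-F(\udag)\|_{\L^1(\M)}\big),\qquad u\in D(F),
\end{equation}
with a function $\varphi:[0,\infty)\to[0,\infty)$, and set $\varphi_\app(\beta):=\sup_{\tau\ge0}[\varphi(\tau)-\tau/\beta]$. The factor $2$ fixes the scaling of the norm in \eqref{eq:D}. In Section~4 this scaling is determined by $\mathcal R$ alone. We also assume that $F$ maps into $\W^{a,1}(\M)$ for an integer $a\ge d$, with
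\begin{equation}\label{eq:lip}
|F(u)-F(\udag)|_{\W^{a,1}}\le L\|u-\udag\|,\qquad u\in D(F).
\end{equation}

\begin{theorem}\label{thm:bounds}
Assume \eqref{eq:vsc}, \eqref{eq:lip} and $\xi\in\mathcal P(\sigma,\gamma)$. There are $c_0,C_0,C,n_0>0$, depending only on $a,d,r,L,\gamma,w_0$, with the following property. Let $n\ge n_0$, $h=2^{-j_0}\le1$ and $m=nh^d\ge\log^4n$. With probability at least $1-\frac{2K}{N+1}-CNh^d$,
\begin{equation}\label{eq:bound}
\ell(\hat u)\le C\left[\frac{\sigma m^{-\gamma/2}}{\beta}+\left(\frac{h^a}{\beta}\right)^{\frac r{r-1}}+\varphi_\app(2\beta)\right]
\end{equation}
for every $\beta$ such that $c_0m^{-1/2}\beta\in\{\alpha_1,\ldots,\alpha_K\}$. If $r=1$, the middle term is omitted and $\beta\ge C_0h^a$ is required.
\end{theorem}
\begin{proof}
Each of the $4N$ functionals in \eqref{eq:adm} is distributed like $\Psi_A$. With the stated probability, Theorem~\ref{thm:oracle} holds and Lemma~\ref{lem:dev}(a) applies to all of them. Put
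\[
g=F(u)-F(\udag),\qquad \Delta=m^{-1/2}\big(\sigma m^{-\gamma/2}+h^a\|u-\udag\|\big).
\]
Then $|\Psi(u)-\mathcal M(g)|\le\frac12\mathcal M(g)+C\Delta$. By \eqref{eq:sampling} and \eqref{eq:young} with $w=m^{-1/2}$, there is $c_0>0$ with $c_0m^{-1/2}\|g\|_{\L^1}\le\frac14\mathcal M(g)+\Delta$. Hence
\[
S(u):=\tfrac14\mathcal M(g)+c_0m^{-1/2}\|g\|_{\L^1}
\quad\text{satisfies}\quad S-C\Delta\le\Psi\le6S+C\Delta .
\]
Let $\alpha=c_0m^{-1/2}\beta$. For $r>1$, Young's inequality gives $C\Delta\le\alpha\ell+\err$, where $\err/\alpha$ is a constant multiple of the first two terms in \eqref{eq:bound}. For $r=1$ and $\beta\ge C_0h^a$, the same holds with the first term alone. Thus $(S,\err,6)$ is admissible for $\alpha$. Finally, $S/(2\alpha)\ge\|g\|_{\L^1}/(2\beta)$, so \eqref{eq:vsc} gives $\app_S(\alpha)\le\varphi_\app(2\beta)$.
\end{proof}

\begin{remark}
The estimate \eqref{eq:bound} has the form of the a priori bound in \cite[Cor.~3.3]{BW25} for impulsive noise with parameters $\varepsilon$ and $\eta$, taken at $\eta=h^d$ and $\varepsilon=\sigma(n\eta)^{-\gamma/2}$. Here $\eta$ is a free parameter. The actual fraction of outliers does not have to be small.
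\end{remark}

\section{Application to finitely smoothing operators and optimality}

From now on the rule is run with
\begin{equation}\label{eq:grid}
\alpha_k=2^{-k},\qquad K=2aJ,\qquad N=K^2 .
\end{equation}
It then requires $\mathcal O(\log^3n)$ minimizations and has no further input.

\subsection{Besov penalty}

We identify $\M$ with the torus. Let $u_{j,k}$, $j\ge0$, be the coefficients of $u$ in a sufficiently regular periodic orthonormal wavelet basis. We use the Besov norms
\[
\|u\|_{\B^t_{1,q}}=\Big\|\Big(2^{j(t-d/2)}\sum\nolimits_k|u_{j,k}|\Big)_{j\ge0}\Big\|_{\ell^q}.
\]
Take $\X=\B^0_{1,1}$, $\mathcal R=\|\cdot\|_{\B^0_{1,1}}$, $r=1$ and $\|\cdot\|=\frac12\|\cdot\|_{\B^0_{1,1}}$. The space $\X$ embeds into $\L^1$. The smoothness class $\B^s_{1,\infty}$ contains $\H^s$ and, for $s\le1$, all functions of bounded variation.

We assume that $F$ is \textbf{$a$-times smoothing} for an integer $a\ge d$, in the sense that
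\begin{equation}\label{eq:smooth}
\begin{split}
\|u-v\|_{\B^{-a}_{1,\infty}}&\le L\|F(u)-F(v)\|_{\L^1},\\
\|F(u)-F(v)\|_{\W^{a,1}}&\le L\|u-v\|_{\B^0_{1,1}}
\end{split}
\end{equation}
for all $u,v\in D(F)$. Since $\L^1\subset\B^0_{1,\infty}$ and $\B^a_{1,1}\subset\W^{a,1}$, this holds for every linear operator that is an isomorphism $\B^t_{1,q}\to\B^{t+a}_{1,q}$ for all $t$ and $q$. An example is the Bessel potential of order $a$. For $s,\rho>0$ define
\[
h_*:=\left(\frac{\sigma}{\rho\,n^{\gamma/2}}\right)^{\frac2{2s+2a+\gamma d}} .
\]

\begin{theorem}\label{thm:besov}
Assume \eqref{eq:smooth}, $\|\udag\|_{\B^s_{1,\infty}}\le\rho$, $\xi\in\mathcal P(\sigma,\gamma)$ and $h_*^d\le\log^{-3}n$. Then, with probability at least $1-C/\log n$,
\[
\|\hat u-\udag\|_{\B^0_{1,1}}\le C\rho\max\left\{h_*,\left(\frac{\log^4n}n\right)^{1/d}\right\}^s .
\]
The constant $C$ is independent of $n$, $\sigma$, $\rho$, $\udag$ and the distribution of $\xi$ within the class.
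\end{theorem}
\begin{proof}
We may assume that $n$ is large. We verify \eqref{eq:vsc} by the splitting argument of \cite{BFH13,HM19}. Let $v=u-\udag$, and let $P_j$ be the projection onto the levels below $j$. For real numbers, $|x-y|\le|x|-|y|+2\min\{|x-y|,|y|\}$. Applying this to the wavelet coefficients and using \eqref{eq:smooth}, we get
\begin{align*}
\|v\|_{\B^0_{1,1}}&\le\mathcal R^\dagger(u)+2\|P_jv\|_{\B^0_{1,1}}+2\|(I-P_j)\udag\|_{\B^0_{1,1}}\\
&\le\mathcal R^\dagger(u)+C2^{ja}\|F(u)-F(\udag)\|_{\L^1}+C\rho2^{-js}.
\end{align*}
So \eqref{eq:vsc} holds with $\varphi(\tau)=C\inf_j(2^{ja}\tau+\rho2^{-js})$. For small $\beta$, the largest $j$ with $C2^{ja}\le1/\beta$ shows that $\varphi_\app(\beta)\le C\rho\beta^{s/a}$.

Let $h$ be the smallest power of two that is at least the maximum in the claim. Then $m=nh^d\ge\log^4n$ and $h^d\le C\log^{-3}n$. We also have $2^{-aJ}\le m^{-1/2}h^a\le\log^{-2}n$. Hence some $\beta\in[C_0h^a,2C_0h^a]$ makes $c_0m^{-1/2}\beta$ one of the candidates \eqref{eq:grid}. Theorem~\ref{thm:bounds} gives
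\[
\|\hat u-\udag\|\le C\big[\sigma(nh^d)^{-\gamma/2}h^{-a}+\rho h^s\big]\le C\rho h^s,
\]
where we used $h\ge h_*$. The failure probability is at most $\frac{2K}{N+1}+CNh^d\le C/\log n$.
\end{proof}

The condition on $h_*$ only excludes noise so strong that the best possible error is at least $\rho$ divided by a power of $\log n$.

\subsection{Optimality}

\begin{theorem}\label{thm:lower}
Let $F$ be linear on $\X$, satisfy \eqref{eq:smooth} and be an isomorphism $\B^s_{1,\infty}\to\B^{s+a}_{1,\infty}$. Let $h_*\le1$. There is $c>0$, independent of $n,\sigma,\rho$, such that every estimator $\tilde u$ satisfies
\[
\sup\Prob\left[\|\tilde u-\udag\|_{\B^0_{1,1}}\ge c\rho\max\{h_*,n^{-1/d}\}^s\right]\ge\frac18,
\]
where the supremum is over $\|\udag\|_{\B^s_{1,\infty}}\le\rho$ and $\xi\in\mathcal P(\sigma,\gamma)$. For $\gamma=1$, the same bound holds when the $\xi_i$ are instead known to be i.i.d.\ $\mathcal N(0,\sigma^2)$.
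\end{theorem}
\begin{proof}
Let $h=2^{-j}$ be the largest power of two not exceeding $\max\{h_*,n^{-1/d}\}$, and let $m=nh^d\ge1$. Fix $0\ne\phi\in C_c^\infty((0,\frac12)^d)$ with $0\le\phi\le1$, and let $\phi_Q$ be its affine copy on $Q\in\mathcal Q_j$. For $\theta\in\{0,1\}^{\mathcal Q_j}$ put
\[
g_\theta=\delta\sum_Q\theta_Q\phi_Q,\qquad u_\theta=F^{-1}g_\theta,\qquad\delta=c_1\rho h^{s+a}.
\]
We have $\|g_\theta\|_{\B^{s+a}_{1,\infty}}\le C\delta h^{-s-a}$, so $\|u_\theta\|_{\B^s_{1,\infty}}\le\rho$ for small $c_1$. By \eqref{eq:smooth},
\begin{equation}\label{eq:sep}
\|u_\theta-u_{\theta'}\|_{\B^0_{1,1}}\ge L^{-1}|g_\theta-g_{\theta'}|_{\W^{a,1}}\ge c\rho h^{s+d}\,\#\{Q:\theta_Q\ne\theta'_Q\}.
\end{equation}

We now choose the noise so that changing one $\theta_Q$ changes the law of the data by at most $\frac12$ in total variation. If $m=1$, all $g_\theta$ vanish on the grid and any fixed noise will do. Otherwise $h\le h_*$. With $w=\frac15m^{-1/2}$ and $c_1\le5^{-\gamma}$, this gives $\delta\le\sigma w^\gamma$. For $x_i\in Q$, let independently
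\[
\gobs_i=\begin{cases}\delta\theta_Q\phi_Q(x_i)&\text{with probability }\frac12+w,\\ \delta(1-\theta_Q)\phi_Q(x_i)&\text{with probability }\frac12-w.\end{cases}
\]
Then $\Prob[\xi_i\ne0]\le\frac12-w$ and $|\xi_i|\le\sigma w^\gamma$, so $\xi\in\mathcal P(\sigma,\gamma)$. Changing one $\theta_Q$ has Kullback--Leibler divergence at most $2mw\log\frac{1+2w}{1-2w}\le9mw^2<\frac12$. For Gaussian errors and $\gamma=1$, the divergence is at most $m\delta^2/(2\sigma^2)<\frac12$. In both cases Pinsker's inequality gives the required bound.

Let $u_{\tilde\theta}$ be a point of the family closest to $\tilde u$. By Assouad's lemma \cite[Thm.~2.12]{Tsy09}, there is $\theta$ for which $\tilde\theta$ differs from $\theta$ in at least a quarter of the $h^{-d}$ coordinates in expectation. It then differs in at least an eighth of them with probability at least $\frac18$. Since $\|u_{\tilde\theta}-u_\theta\|\le2\|\tilde u-u_\theta\|$, the claim follows from \eqref{eq:sep}.
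\end{proof}

Thus the rule is minimax optimal up to a constant whenever $\log^4n/n\le h_*^d\le\log^{-3}n$, and up to a logarithmic factor for all smaller noise levels.

\subsection{Quadratic penalty}

We turn to the setting of \cite[Cor.~4.7]{BW25}. Let $\X=\L^2(\Omega)$ for a smooth bounded domain $\Omega$, $\mathcal R=\frac12\|\cdot\|_{\L^2}^2$ and $\ell(u)=\frac18\|u-\udag\|_{\L^2}^2$. Suppose that, for an integer $a>d/2$ and all $u,v\in D(F)$,
\begin{equation}\label{eq:hilbert}
\|u-v\|_{\H^{-a}}\le L\|F(u)-F(v)\|_{\L^2},\qquad\|F(u)-F(v)\|_{\H^a}\le L\|u-v\|_{\L^2}.
\end{equation}
If $\udag\in\H_0^s(\Omega)$ with $0<s<a$, then by \cite[Ex.~2.1]{BW25}
\begin{equation}\label{eq:vsc2}
2\ell(u)\le\mathcal R^\dagger(u)+C\|F(u)-F(\udag)\|_{\L^2}^{\frac{2s}{a+s}},\qquad u\in D(F).
\end{equation}

\begin{theorem}\label{thm:hilbert}
Assume \eqref{eq:hilbert}, $\udag\in\H_0^s(\Omega)$ with $0<s<a$, and $\xi\in\mathcal P(\sigma,1)$ with a fixed $\sigma>0$. Then, with a constant $C$ independent of $n$ and with probability at least $1-C/\log n$,
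\[
\|\hat u-\udag\|_{\L^2}\le Cn^{-\frac s{2s+2a+d}} .
\]
\end{theorem}
\begin{proof}
Let $n$ be large, and let $h$ be a power of two within a factor $2$ of $n^{-1/(2s+2a+d)}$. Then $m=nh^d$ satisfies $m^{-1/2}\le Ch^{s+a}$, and $\alpha=h^{2a}$ is one of the candidates. For $g=F(u)-F(\udag)$ put
\[
S(u)=\tfrac12\big(\mathcal M(g)+\alpha\ell(u)\big),\qquad y=S(u)/\alpha .
\]
Taking $w=\min\{|t|/(2\sigma),w_0\}$ in \eqref{eq:young} gives $t^2\le C(1+|t|)\mu_i(t)$. Moreover, $\|g\|_{\L^\infty}\le C\|g\|_{\H^a}\le Cy^{1/2}$. Together with \eqref{eq:sampling}, this yields
\[
\|g\|_{\L^2}+\|g\|_{2,n}+h^a\|g\|_{\H^a}\le Ch^a\big(y^{1/2}+y^{3/4}\big).
\]
By Lemma~\ref{lem:dev}(b) and Young's inequality, with probability at least $1-CNh^d$ all $4N$ functionals satisfy
\[
|\Psi(u)-\mathcal M(g)|\le C\alpha h^s\big(y^{1/2}+y^{3/4}\big)\le S(u)+C\alpha h^{2s}.
\]
Since $\mathcal M(g)=2S-\alpha\ell$, the triple $(S,C\alpha h^{2s},3)$ is admissible for $\alpha$. By \eqref{eq:vsc2}, $s<a$ and Young's inequality,
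\[
\app_S(\alpha)\le\sup_{y\ge0}\left[C\big(h^a(y^{1/2}+y^{3/4})\big)^{\frac{2s}{a+s}}-\frac y2\right]\le Ch^{2s}.
\]
Theorem~\ref{thm:oracle} now gives $\ell(\hat u)\le Ch^{2s}$.
\end{proof}

This is the optimal white noise rate recalled in \cite[Sec.~1]{BW25}, at the level $\sigma/\sqrt n$ that corresponds to $n$ samples.

\section{Iterated $\mathbf L^1$ data fitting for linear problems}

For linear problems, Lemma~\ref{lem:split} also allows a comparison with actual reconstruction errors instead of upper bounds for them. Let $\X$ be a Hilbert space, let $F_n=T:\X\to\R^n$ be any bounded linear operator, and let $\alpha_1,\ldots,\alpha_K>0$ and $N$ be arbitrary. Starting from $u_0^A=0$, define
\[
u_k^A=\argmin_{u\in\X}\left[\frac2n\sum_{i\in A}\left|(Tu)_i-\gobs_i\right|+\frac{\alpha_k}2\big\|u-u_{k-1}^A\big\|^2\right].
\]
In this section $\hat u_k$ denotes the same iteration with the full fidelity from \eqref{eq:tik}. After a shift, each step is a problem of the type solved by ADMM in \cite[Sec.~5]{BW25}. We select $\hat k$ by \eqref{eq:rule} with
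\[
D_k=\max_{\nu\le N}\left[\Big\|\hat u_k-\tfrac12\big(u_k^{A_\nu}+u_k^{A_\nu^c}\big)\Big\|+\tfrac12\Big\|u_k^{A_\nu}-u_k^{A_\nu^c}\Big\|\right].
\]
Let $E_k(\xi)$ be the largest distance to $\udag$ among the $2N+1$ iterates $\hat u_k$, $u_k^{A_\nu}$, $u_k^{A_\nu^c}$ when the noise is $\xi$.

\begin{theorem}\label{thm:iter}
Let the $\xi_i$ be independent and symmetric. For every $T$ and every $\udag$, with probability at least $1-\frac{2K}{N+1}$,
\[
\|\hat u_{\hat k}-\udag\|\le\min_{1\le k\le K}\big[18E_k(\xi)+3E_k(-\xi)\big].
\]
\end{theorem}
\begin{proof}
Let $e_k^A(\xi)=u_k^A-\udag$. Then $e_k^A(\xi)=P_\xi(e_{k-1}^A(\xi))$, where $P_\xi$ is the proximal map of $v\mapsto\frac2{n\alpha_k}\sum_{i\in A}|(Tv)_i-\xi_i|$. Split the error into its even and odd parts,
\[
p_k^A=\tfrac12\big(e_k^A(\xi)+e_k^A(-\xi)\big),\qquad v_k^A=\tfrac12\big(e_k^A(\xi)-e_k^A(-\xi)\big).
\]
Since $P_{-\xi}(v)=-P_\xi(-v)$, the sequences $e_k^A(\xi)$ and $-e_k^A(-\xi)$ obey the same recursion. Proximal maps are nonexpansive, so $\|p_k^A\|$ is nonincreasing in $k$. The same holds for $b_k:=2\max\|p_k^A\|$, where the maximum is over all $A_\nu$ and $A_\nu^c$.

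The vector $v_k^A$ is an odd function of $(\xi_i)_{i\in A}$. Hence Lemma~\ref{lem:split} applies to $X=\|v_k^A-v_k^{A^c}\|-\|v_k^A+v_k^{A^c}\|$. With the stated probability, every $k$ therefore has some $A=A_\nu$ with $X\ge0$. For this set,
\[
\Big\|\tfrac12\big(u_k^A+u_k^{A^c}\big)-\udag\Big\|\le\tfrac12\big\|v_k^A-v_k^{A^c}\big\|+\tfrac12b_k\le\tfrac12\big\|u_k^A-u_k^{A^c}\big\|+b_k .
\]
Thus $\|\hat u_k-\udag\|\le D_k+b_k$ for all $k$. Now apply Lemma~\ref{lem:balance}, noting that $D_k\le3E_k(\xi)$ and $b_k\le E_k(\xi)+E_k(-\xi)$.
\end{proof}

\begin{remark}
The variables $E_k(\xi)$ and $E_k(-\xi)$ have the same distribution. They cannot be replaced by the error of $\hat u_k$ alone. Take $T=I$ on $\R^n$, $\alpha_1$ large and $\alpha_K\le1/n$. Uniformly distributed data in $\{\pm1\}^n$ arise from $\udag=0$ with random signs as noise, and also from a uniformly chosen $\udag\in\{\pm1\}^n$ without noise. In both cases the best $\hat u_k$ has arbitrarily small error. In one of them, any given estimator has error at least $\sqrt n/2$ with probability at least $\frac12$.
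\end{remark}

\section{Conclusion}

We have answered the question of \cite{BW25} on the choice of $\alpha$ for all independent errors with median zero. The cross gap between two halves of the data takes the place of the effective noise level, for arbitrary operators and penalties. With a Besov penalty, the resulting method adapts at the same time to the smoothness of the solution, the noise level and the type of noise, and it keeps the optimal rate when the noise turns out to be Gaussian.

Our bounds hold with high probability, not in expectation. The rates in Section~4 are proved for regular grids, and those for the Besov penalty need $a\ge d$. We have not determined which power of the logarithm in \eqref{eq:rate} is necessary, and we have not tested the rule numerically. It would be useful to know how few splits suffice in practice, and whether the argument extends to dependent errors.

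\begin{thebibliography}{BCRT21}

\bibitem[Bak84]{Bak84} A.~B. Bakushinski\u{\i}, \emph{Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion}, USSR Comput. Math. Math. Phys. \textbf{24} (1984).

\bibitem[BCRT21]{BCRT21} R.~F. Barber, E.~J. Cand\`es, A.~Ramdas and R.~J. Tibshirani, \emph{Predictive inference with the jackknife+}, Ann. Statist. \textbf{49} (2021).

\bibitem[BCZ08]{BCZ08} L.~D. Brown, T.~T. Cai and H.~H. Zhou, \emph{Robust nonparametric estimation via wavelet median regression}, Ann. Statist. \textbf{36} (2008).

\bibitem[BFH13]{BFH13} M.~Burger, J.~Flemming and B.~Hofmann, \emph{Convergence rates in $\ell^1$-regularization if the sparsity assumption fails}, Inverse Problems \textbf{29} (2013).

\bibitem[BL11]{BL11} F.~Bauer and M.~A. Lukas, \emph{Comparing parameter choice methods for regularization of ill-posed problems}, Math. Comput. Simulation \textbf{81} (2011).

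\bibitem[BR08]{BR08} F.~Bauer and M.~Rei\ss, \emph{Regularization independent of the noise level: an analysis of quasi-optimality}, Inverse Problems \textbf{24} (2008).

\bibitem[BS08]{BS08} S.~C. Brenner and L.~R. Scott, \emph{The mathematical theory of finite element methods}, 3rd ed., Springer, 2008.

\bibitem[BW25]{BW25} K.~B\"atz and F.~Werner, \emph{$\mathbf L^1$ data fitting for Inverse Problems yields optimal rates of convergence in case of discretized white Gaussian noise}, arXiv preprint, November 2025.

\bibitem[Chi19]{Chi19} G.~Chinot, \emph{ERM and RERM are optimal estimators for regression problems when malicious outliers corrupt the labels}, arXiv:1910.10923.

\bibitem[CJ12]{CJ12} C.~Clason and B.~Jin, \emph{A semismooth Newton method for nonlinear parameter identification problems with impulsive noise}, SIAM J. Imaging Sci. \textbf{5} (2012).

\bibitem[GL11]{GL11} A.~Goldenshluger and O.~Lepski, \emph{Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality}, Ann. Statist. \textbf{39} (2011).

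\bibitem[Har69]{Har69} J.~A. Hartigan, \emph{Using subsample values as typical values}, J. Amer. Statist. Assoc. \textbf{64} (1969).

\bibitem[HJP20]{HJP20} B.~Harrach, T.~Jahn and R.~Potthast, \emph{Beyond the Bakushinskii veto: regularising linear inverse problems without knowing the noise distribution}, Numer. Math. \textbf{145} (2020).

\bibitem[HM19]{HM19} T.~Hohage and P.~Miller, \emph{Optimal convergence rates for sparsity promoting wavelet-regularization in Besov spaces}, Inverse Problems \textbf{35} (2019).

\bibitem[HW14]{HW14} T.~Hohage and F.~Werner, \emph{Convergence rates for inverse problems with impulsive noise}, SIAM J. Numer. Anal. \textbf{52} (2014).

\bibitem[HW22]{HW22} T.~Hohage and F.~Werner, \emph{Error estimates for variational regularization of inverse problems with general noise models for data and operator}, Electron. Trans. Numer. Anal. \textbf{57} (2022).

\bibitem[Jah22]{Jah22} T.~Jahn, \emph{Noise level free regularisation of general linear inverse problems under unconstrained white noise}, arXiv:2207.05997.

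\bibitem[Jin16]{Jin16} Q.~Jin, \emph{Hanke--Raus heuristic rule for variational regularization in Banach spaces}, Inverse Problems \textbf{32} (2016).

\bibitem[KWH16]{KWH16} C.~K\"onig, F.~Werner and T.~Hohage, \emph{Convergence rates for exponentially ill-posed inverse problems with impulsive noise}, SIAM J. Numer. Anal. \textbf{54} (2016).

\bibitem[Lep90]{Lep90} O.~V. Lepski\u{\i}, \emph{On a problem of adaptive estimation in Gaussian white noise}, Theory Probab. Appl. \textbf{35} (1990).

\bibitem[Tsy09]{Tsy09} A.~B. Tsybakov, \emph{Introduction to nonparametric estimation}, Springer, 2009.

\bibitem[VW96]{VW96} A.~W. van der Vaart and J.~A. Wellner, \emph{Weak convergence and empirical processes}, Springer, 1996.

\bibitem[WH12]{WH12} F.~Werner and T.~Hohage, \emph{Convergence rates in expectation for Tikhonov-type regularization of inverse problems with Poisson data}, Inverse Problems \textbf{28} (2012).

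\end{thebibliography}

\end{document}
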